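# DELAYED TRIAL RESULTS AND THE SELECTION OF CANDIDATE DRUGS IN RUNS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Candidate drugs are drawn from a few lead series, any of which may be defective. In the model of Charalambous and Gittins (2008) without set-up times, taking the series in rotation is optimal if trial results are never seen, and also if they are seen at once. We ask what happens when the last $d$ results are always outstanding, and find that the delay acts like a switching cost. For two series and discounted rewards we give the optimal policy explicitly in two cases: when there are no diminishing returns, and when $d(\alpha+1-\beta)/\lambda$ is below an absolute constant. Here $\alpha$ is the success probability in a good series, $\beta$ the discount factor and $\lambda$ the diminishing-returns factor. Until a success is reported, the policy alternates in runs of a constant length, at least $2d+2$, after an opening run of half that length. For $m$ series and $n$ undiscounted selections, with $1\le d=o(n)$ and with $n\alpha$ and the other parameters fixed, we find an asymptotically optimal run length and the sharp cost of the delay. This cost is of order $(d/n)^{4/3}$, whereas rotation loses order $d/n$.

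*Keywords:* Pharmaceutical research; delayed response; bandit problem; switching cost; cyclic policy

2020 Mathematics Subject Classification: Primary 90B36; Secondary 90C40, 62L05

## 1. Introduction

A pharmaceutical research team cannot wait for one compound to complete its clinical trials before choosing the next. Each *development compound* (DC), or candidate drug, belongs to a *lead series* (LS) of related molecules, and a defect shared by an LS may cause all its members to fail. This is a reason to spread DCs over several LS. So is the wish to discover quickly which LS is sound.

Charalambous and Gittins [3] made the first reason precise, in models which use no trial results. When changing LS is free (their Model 2), equal allocation is optimal, so the LS may be taken in rotation. When a new LS needs extra time (their Model 3), it is optimal to take DCs in runs of a fixed length. They named feedback from trials as a subject for further work. Qu and Gittins [12] later studied forwards induction policies for candidate selection, which are not always optimal. Wu [13] analyses a related problem in which approaches may be flawed and successes are seen immediately.

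Immediate feedback changes little: it is optimal to rotate until the first success (Corollary 1 below). Since rotation is right with no delay and with infinite delay, it is natural to ask whether it is right in between. We show that it need not be, and that delay alone produces runs like those which set-up times produce in [3].

The mechanism is as follows. An outstanding result from the LS in use does no harm to the current choice, since good news would only tell us to use that LS. An outstanding result from any other LS may conceal good news on which we ought to be acting. Each switch therefore carries a cost.

The study of delayed observations goes back to Anderson [1]. Eick [5] obtained structural results for a bandit with one unknown arm, and Caro and Yoo [2] studied indexability. Hardwick *et al.* [9] computed optimal two-armed designs by dynamic programming. For fixed delays and general priors, Guha *et al.* [8] gave constant-factor approximations. Our priors are much more special than theirs, but we obtain exact optimality for two arms and an asymptotically exact loss for any fixed number of arms. We know of no earlier explicit solution, valid for every fixed delay, of a bandit problem with two unknown arms. The case $\lambda=1$ of Theorem 3 is such a solution.

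Two features of the answer are familiar where switching is explicitly charged: alternation in runs, from the search problems of Gilbert [7] and Kisi [10], and cube-root laws, as in Dixit [4]. Here there is no such charge. A short run incurs only part of the implicit cost, and nearby switches interact. Most of the work lies in showing that these effects cannot be exploited.

## 2. Aims

There are $m\ge2$ LS, and one DC is selected at each of the times $t=0,1,2,\dots$. The result for the DC selected at time $s$ is known at time $t$ if and only if $s<t-d$. Otherwise it is *pending*. A policy may use all known results. We consider two criteria.

**Model I.** There are $n$ selections, and we maximize the total expected reward (TER). For $d\ge n$ this is Model 2 of [3].

**Model II.** Selection continues for ever, and a reward at time $t$ is multiplied by $\beta^t$, where $0<\beta<1$. We maximize the total expected discounted reward (TEDR).

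In Section 3 both models are reduced to deterministic sequencing problems. Section 4.1 solves Model I asymptotically, when individual successes are rare and the delay is short compared with the project. Section 4.2 solves Model II exactly for $m=2$, under either of the two conditions given in the abstract. Section 5 describes what remains open.

## 3. The value of a sequence of candidate drugs with feedback

### 3.1. Assumptions and notation

The probability model is that of [3]. An unachievable therapeutic target yields nothing under any policy, so we condition on the target being achievable.

- Each LS is independently *good* with probability $c\in(0,1)$.
- DCs from good LS succeed independently with probability $\alpha\in(0,1)$. All other DCs fail.
- A successful DC preceded by $j$ successful DCs, whether reported or not, earns $\lambda^j$ at its time of selection. We take $0<\lambda\le1$, and so include the case of no diminishing returns.
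- $\theta=1-\alpha$, $\ \eta=1-(1-\lambda)\alpha$, and $\rho=\eta/\theta=1+\lambda\alpha/\theta$.

A *schedule* is a sequence $a=(a_0,a_1,\dots)$ of LS. We identify it with the policy which follows $a$ until a success is reported, and thereafter uses the LS which produced that success. *Rotation* is the schedule $1,2,\dots,m,1,2,\dots$. For a given schedule we use the following notation.

- $x_i(t)$: the number of $s<t$ with $a_s=i$. This is $0$ for $t\le0$.
- $p_i(t)=x_i(t)-x_i(t-d)$: the number of pending DCs from LS $i$.
- $F_t=\prod_i(1-c+c\theta^{x_i(t)})$.
- $L_t=(1-c)\prod_{i\ne a_t}(1-c+c\theta^{x_i(t)}\rho^{p_i(t)})$.

### 3.2. Evaluation of expected values

**Theorem 1.** *In both models it suffices to consider schedules. The TER and TEDR of a schedule are respectively*

$$\alpha\sum_{t<n}\eta^{n-1-t}(1-L_t)\qquad\text{and}\qquad\frac{\alpha(1-\beta)}{1-\beta\eta}\sum_{t\ge0}\beta^t(1-L_t).$$

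*Proof.* By conditioning on any randomization, we may take the policy to be deterministic. Let $N_t$ be the number of successes before time $t$, and $R_t$ the undiscounted expected reward before time $t$. Then $\mathrm E[\lambda^{N_t}]=1-(1-\lambda)R_t$. Put

$$\tilde L_t=\mathrm E[\lambda^{N_t};\ \text{the LS used at time } t \text{ is bad}].$$

The expected reward at time $t$ is $\alpha(\mathrm E[\lambda^{N_t}]-\tilde L_t)$, so $R_{t+1}=\eta R_t+\alpha(1-\tilde L_t)$. The TER is $R_n$ and the TEDR is $(1-\beta)\sum_t\beta^tR_{t+1}$. This gives both formulae with $\tilde L_t$ in place of $L_t$.

Let $a$ be the sequence chosen by the policy when every report is a failure. No success has been reported by time $t$ exactly when the first $x_i(t-d)$ DCs of each LS $i$ fail. On this event the choices up to time $t$ follow $a$. Each pending DC from a good LS multiplies $\lambda^{N_t}$ by an independent factor of mean $\eta$. The event therefore contributes

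$$(1-c)\prod_{i\ne a_t}(1-c+c\theta^{x_i(t-d)}\eta^{p_i(t)})=L_t$$

to $\tilde L_t$. Hence $\tilde L_t\ge L_t$. Equality holds for the schedule $a$, which uses a good LS once a success has been reported. ∎

Write $L_t^0$ for the value of $L_t$ when $d=0$, and $F_t^*$ for the value of $F_t$ under rotation.

**Corollary 1.** *If $d=0$, rotation is optimal in both models. With delay $d$, the TER of a schedule $a$ falls short of the optimal TER with no delay by*

$$\Lambda(a)=F_n-F_n^*+\alpha\sum_{t<n}\eta^{n-1-t}\{\lambda(F_t-F_t^*)+(L_t-L_t^0)\},\tag{1}$$

*in which every difference is nonnegative.*

*Proof.* Since $\alpha L_t^0=F_{t+1}-\theta F_t=F_{t+1}-\eta F_t+\lambda\alpha F_t$, we have

$$\alpha\sum_{t<n}\eta^{n-1-t}L_t^0=F_n-\eta^n+\lambda\alpha\sum_{t<n}\eta^{n-1-t}F_t .$$

The function $\varphi(x)=\log(1-c+c\theta^x)$ is convex, so $F_t\ge F_t^*$. Thus for $d=0$ rotation maximizes $R_n$ for every $n$, and hence also the TEDR. Subtraction gives (1), and $L_t\ge L_t^0$ because $\rho>1$. ∎

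The first assertion is a simple instance of the optimality of myopic play for two-point bandits; compare Feldman [6].

## 4. Optimal selection policies

### 4.1. Model I (undiscounted)

#### 4.1.1. Background

Fix $m$, $c$, $\lambda$ and $\tau>0$. Let $n\to\infty$ with $\alpha=\tau/n$ and $1\le d=o(n)$. Define

$$\sigma=\frac{d(d+1)}2,\qquad r=\left(\frac{12m\sigma}{(m-1)^2\alpha}\right)^{1/3},\qquad Z=\frac{(m-1)r}{2m}.$$

Then $d=o(r)$, $r=o(n)$ and

$$\frac{\alpha Z^2}{2}=\frac{3\sigma}{2mr}.\tag{2}$$

Let $r'$ be a multiple of $m$ nearest to $r$. The *run schedule* has three phases.

1. It takes $(i-1)r'/m$ DCs from LS $i$, for $i=2,\dots,m$ in turn.
2. It takes runs of $r'$ DCs from LS $1,\dots,m$ cyclically, stopping just before some total would exceed $\lfloor n/m\rfloor$.
3. It uses at most $m$ further runs to bring every total to $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$.

#### 4.1.2. Derivation of the policy

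Put $z_i(t)=x_i(t)-t/m$, $\ |z(t)|^2=\sum_iz_i(t)^2$ and $P_t=\sum_{i\ne a_t}p_i(t)$. For $0\le s\le1$ let

$$G(s)=c(1-c)\,e^{-(1-\lambda)\tau(1-s)-\tau s/m}\,(1-c+ce^{-\tau s/m})^{m-2}.$$

Write $G_t=G(t/n)$, $\ \bar G=\int_0^1G(s)\,ds$, and

$$C(a)=\sum_{t<n}G_t\left(\frac\alpha2|z(t)|^2+P_t\right).$$

**Lemma 1.** *Every schedule satisfies $\sum_{t<n}|z(t)|^2=O(n^3\Lambda(a)+n)$. For any sequence of schedules with $\max_t|z(t)|=o(n)$,*

$$\Lambda(a)=F_n-F_n^*+(1+o(1))\lambda\alpha^2C(a)+O(n^{-2}).$$

*Proof.* We have

$$\varphi''(x)=\frac{(\log\theta)^2c(1-c)\theta^x}{(1-c+c\theta^x)^2},$$

which lies between two positive multiples of $n^{-2}$ on $[0,n]$. Let $\bar F_t=\exp(m\varphi(t/m))$. As $\sum_iz_i(t)=0$, Taylor's theorem shows that $F_t-\bar F_t$ lies between two positive multiples of $n^{-2}|z(t)|^2$. In particular $F_t^*-\bar F_t=O(n^{-2})$. Since $\eta^n$ is bounded away from $0$, the first claim follows from (1).

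If $\max_t|z(t)|=o(n)$, the same expansion gives

$$\eta^{n-1-t}(F_t-\bar F_t)=(1+o(1))\,G_t\,\alpha^2|z(t)|^2/2,$$

uniformly in $t$. Also $\rho^p-1=(1+o(1))\lambda\alpha p$ uniformly for $p\le d$, so

$$\eta^{n-1-t}(L_t-L_t^0)=(1+o(1))\,G_t\,\lambda\alpha P_t.$$

Substitution in (1) completes the proof. ∎

Imbalance and delay thus carry the same weight $\lambda G_t$. This is why the run length will not involve $c$, $\lambda$ or $t$.

**Lemma 2.** *The run schedule has $F_n=F_n^*$ and $C(a)\sim 3\sigma n\bar G/(2r)$.*

*Proof.* The final totals are balanced, so $F_n=F_n^*$. In the second phase each $z_i$ rises and falls linearly between $\pm(m-1)r'/(2m)$. The mean of $\alpha|z|^2/2$ over a period is therefore asymptotic to $\alpha mZ^2/6=\sigma/(2r)$. Each run contributes $d+(d-1)+\dots+1=\sigma$ to $\sum_tP_t$, so the mean of $P_t$ is $\sigma/r'$.

The period is $o(n)$ and $G$ is continuous and positive, so the second phase has the stated cost. The other phases have length $O(r)$ and contain $O(1)$ switches. They contribute $O(\alpha r^3+\sigma)=O(\sigma)=o(\sigma n/r)$. ∎

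The next lemma covers all schedules, however finely they interleave the LS. It bounds a cost by the variation of a primitive, a device familiar from the theory of phase transitions [11].

**Lemma 3.** *Uniformly over all schedules, $C(a)\ge(1-o(1))\,3\sigma n\bar G/(2r)$.*

*Proof.* Fix $i$. Write $z_t=z_i(t)$ and $b_t=\mathbf 1\{a_t=i\}$, so that $z_{t+1}-z_t=b_t-1/m$. Define

$$W_t=\sum_{j=1}^d|b_t-b_{t-j}|\quad(t\ge d),\qquad \mu_t=\frac1\sigma\sum_{j=0}^{d-1}(d-j)b_{t-j}\in[0,1]\quad(t\ge d-1).$$

Since $\sigma(\mu_t-\mu_{t-1})=\sum_{j=1}^d(b_t-b_{t-j})$, for $t\ge d$ we have

$$|\mu_t-\mu_{t-1}|=W_t/\sigma,\qquad |b_t-\mu_t|\le dW_t/\sigma\le 2W_t/d.\tag{3}$$

Let $\psi(z)=\frac\alpha2(Z^2-z^2)^+$, $\ Y_t=\int_0^{z_t}\psi$ and $\kappa=m^2/(m-1)$. By (2),

$$\kappa|Y_t|\le\tfrac23\kappa Z\psi(0)=\sigma/2.$$

Now $1/(b_t-1/m)=\kappa b_t-m$, the function $\psi$ has Lipschitz constant $\alpha Z$, and $|Y_{t+1}-Y_t|\le\psi(0)$. Hence

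$$\begin{aligned}\psi(z_t)&\le(\kappa b_t-m)(Y_{t+1}-Y_t)+\alpha Z\\&\le(\kappa\mu_t-m)(Y_{t+1}-Y_t)+\frac{2\kappa\psi(0)}dW_t+\alpha Z.\end{aligned}$$

Here $\psi(0)/d=O(d/r)=o(1)$ and $\alpha Z=o(\psi(0))$. Summation by parts, using (3) and the bounded variation of $G$, gives

$$\sum_{t=d}^{n-1}G_t(\kappa\mu_t-m)(Y_{t+1}-Y_t)\le\frac12\sum_{t=d}^{n-1}G_tW_t+O(\sigma).$$

As $\alpha z_t^2/2\ge\psi(0)-\psi(z_t)$, we conclude that

$$\sum_{t=d}^{n-1}G_t\left(\frac\alpha2z_t^2+\Big(\frac12+o(1)\Big)W_t\right)\ge(1-o(1))\,\psi(0)\,n\bar G-O(\sigma).$$

Finally, sum over $i$. The quantities $W_t$ add up to $2P_t$, while $m\psi(0)=3\sigma/(2r)$ and $\sigma=o(\sigma n/r)$. ∎

#### 4.1.3. The asymptotically optimal policy

**Theorem 2.** *Fix $m$, $c$, $\lambda$ and $\tau=n\alpha$, and let $n\to\infty$ with $1\le d=o(n)$.*

(i) *The delay reduces the optimal TER by*

$$(1+o(1))\,\frac32\,\lambda\tau\bar G\left(\frac{(m-1)^2}{12m}\right)^{1/3}\left(\frac{\alpha^2d(d+1)}2\right)^{2/3}.$$

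*This loss is attained asymptotically by the run schedule, whose run length is asymptotic to*

$$r=\left(\frac{6m\,d(d+1)}{(m-1)^2\alpha}\right)^{1/3}.$$

(ii) *Under rotation the loss is $(1+o(1))\lambda\tau\bar G\alpha(d-\lfloor d/m\rfloor)$. This is larger by a factor of order $(n/d)^{1/3}$.*

(iii) *Every optimal schedule switches LS only $o(n)$ times.*

*Proof.* The expression in (i) is $\lambda\alpha^2\cdot3\sigma n\bar G/(2r)$. It is of order $r^2/n^2$, and so dominates $n^{-2}$. By Lemmas 1 and 2 it is the asymptotic loss of the run schedule.

An optimal schedule therefore has $\sum_t|z(t)|^2=O(nr^2)$, by Lemma 1. Each $z_i$ starts at $0$ and moves by at most $1$ per step, so $\max_t|z(t)|^3=O(nr^2)=o(n^3)$. Lemmas 1 and 3 now give the matching lower bound.

For (ii), apply Lemma 1 with $|z(t)|=O(1)$ and $P_t=d-\lfloor d/m\rfloor$ for $t\ge d$.

For (iii), a switch at time $t\ge d$ forces $P_{t-1}+P_t\ge d$. An optimal schedule has $\sum_tP_t=O(\sigma n/r)$, so it makes at most $d+O(nd/r)=o(n)$ switches. ∎

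### 4.2. Model II (discounted)

#### 4.2.1. Background

Now take $m=2$ and $d\ge1$, and call the two LS $A$ and $B$. Let $o(t)$ be the LS which is not used at time $t$. By Theorem 1 we must minimize

$$J(a)=\sum_{t\ge0}\beta^t\theta^{x_{o(t)}(t)}\rho^{p_{o(t)}(t)},$$

which does not involve $c$. We need some further notation.

- $Q=\beta^2\theta$ and $\delta=(\alpha+1-\beta)/\lambda$.
- For $0\le k\le d$,
$$D_k=\rho^k+(1-\eta)\sum_{j=1}^d\beta^j\rho^{\min(k,d-j)}+\frac{\alpha\beta^{d+1}}{1-\beta},\qquad \xi_k=\frac{d(1-\eta^d)(\rho^k-1)}{\lambda\alpha\beta^d}.$$
- The *gain* is
$$\gamma(z,p,k)=\frac{\beta^{-z}(D_k-\theta^{-z}\rho^p)-(D_0-1)}{\lambda\alpha\beta^d}.$$
- $g_l=\gamma(l,0,\min(l,d))$, so that $g_0=0$.
- $\bar g_j=\sum_{l<j}Q^lg_l\big/\sum_{l<j}Q^l$ for $j\ge1$.
- $h$ is the least $j\ge1$ with $g_j\le\bar g_j$, and $g^*=\bar g_h$.
- The *score* $X(a)$ is defined by
$$J(a)=\frac1{1-\beta}-\frac{D_0-1}{1-Q}-\lambda\alpha\beta^dX(a).$$

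The score is bounded, and we wish to maximize it. By symmetry we may assume that $a_0=A$. Let $2j\le\infty$ be the first positive time at which $x_A=x_B$. We call $a_0\cdots a_{2j-1}$ the first *excursion*, and write $a'$ for the rest of the schedule.

At a time $t\le2j$ put

$$z=x_A(t)-x_B(t),\quad p=p_B(t),\quad k=p_A(t),\quad l=z+p,\quad M=\min(l,d),$$

and write $\gamma_t=\gamma(z,p,k)$. Since $z\ge0$ and $l-k=x_A(t-d)-x_B(t-d)\ge0$, we have $p\le l$ and $k\le M$. If $t<d$ then $k=l$ and $k+p<d$. If $t\ge d$ then $k+p=d$. Terms containing $Q^j$ are read as $0$ when $j=\infty$.

#### 4.2.2. Derivation of the policy

**Lemma 4.** *We have*

$$X(a)\le\sum_{t<2j:\ a_t=A}Q^{x_A(t)}\gamma_t+Q^j\big(\xi_{p_A(2j)}+X(a')\big).$$

*If the excursion is $A^jB^j$ with $d\le j<\infty$, equality holds if and only if $a'$ begins with $B^d$.*

*Proof.* Start from the schedule $B^\infty$, for which $J=1/(1-\beta)$. Insert the $A$'s of the excursion one at a time, from left to right, each in place of a $B$. Consider the insertion at time $t$, and let $i=x_A(t)$.

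The term at time $t$ changes from $\beta^t\theta^i\rho^k$ to $\beta^t\theta^{i-z}\rho^p$. For $1\le s\le d$, the term at time $t+s$ was at most $\beta^{t+s}\theta^i\rho^{\min(k,d-s)}$, and it is multiplied by $\eta$. For $s>d$ it was $\beta^{t+s}\theta^i$, and it is multiplied by $\theta$. Since $\beta^t\theta^i=Q^i\beta^{-z}$, the decrease in $J$ is at most

$$Q^i\beta^{-z}(D_k-\theta^{-z}\rho^p)=Q^i(D_0-1+\lambda\alpha\beta^d\gamma_t).\tag{4}$$

Equality holds if every earlier letter is $A$. When $j=\infty$, summing (4) proves the lemma.

When $j<\infty$, it remains to replace the final $B^\infty$ by $a'$. Let $k_s$ be the number of $A$'s of the excursion which are pending at time $2j+s$. Let $q_s$ be the corresponding number for the letter $o(2j+s)$. Each final segment of the excursion has at least as many $B$'s as $A$'s, so $q_s\ge k_s$.

Before the replacement, the terms from time $2j$ onwards sum to

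$$Q^j\Big(\frac1{1-\beta}+\sum_{s<d}\beta^s(\rho^{k_s}-1)\Big).$$

For $s<d$, the term of $J(a')$ at time $s$ is at least $\beta^s\eta^d$. After the replacement the sum is therefore at least

$$Q^j\Big(J(a')+\eta^d\sum_{s<d}\beta^s(\rho^{q_s}-1)\Big).$$

Together with (4) and $k_s\le p_A(2j)$, this gives the inequality. For $A^jB^j$ with $j\ge d$, every $k_s$ is $0$. Equality then holds exactly when every $q_s$ is $0$, that is, when $a'$ begins with $B^d$. ∎

**Lemma 5.** *For $l\ge d$ we have $g_{l+1}-g_l<-\delta(l-d)$. Suppose also that*

$$g_0<g_1<\dots<g_d.\tag{C0}$$

*Then $d<h<\infty$ and $g^*=\max_j\bar g_j>0$. The maximum is attained only at $h$, unless $g_h=\bar g_h$, when it is attained at $h$ and $h+1$.*

*Proof.* The increment of $\gamma$ in its first argument is

$$\gamma(z+1,p,k)-\gamma(z,p,k)=\frac{(1-\beta)D_k-(1-\beta+\alpha/\theta)\theta^{-z}\rho^p}{\lambda\alpha\beta^{d+z+1}}.\tag{5}$$

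Since $\theta^{-1}-\rho\ge1-\eta$, we have $\theta^{-d}-\rho^d\ge(1-\eta)\sum_{j=1}^d\rho^{d-j}$. Thus $D_d\le\theta^{-d}+\alpha/(1-\beta)$. At $(l,0,d)$ the numerator in (5) is therefore at most

$$-(1-\beta)(\theta^{-l}-\theta^{-d})-\alpha(\theta^{-l-1}-1)<-(1-\beta+\alpha)\alpha(l-d).$$

This proves the first claim, and shows that $g_l\to-\infty$.

Next, $\bar g_{j+1}$ is a proper convex combination of $\bar g_j$ and $g_j$. So $\bar g_j$ increases strictly from $\bar g_1=0$ until $j=h$, and $h$ must be finite. By (C0), $h>d$. For $j\ge h$, the inequality $g_j\le\bar g_j$ implies $g_{j+1}<g_j\le\bar g_{j+1}\le\bar g_j$. The remaining claims follow by induction. ∎

Under (C0), define

$$\Psi(l)=\max_{j\ge l}\sum_{i=l}^{j-1}Q^{i-l}(g_i-g^*)=\max\{0,\ g_l-g^*+Q\Psi(l+1)\}.\tag{6}$$

By Lemma 5, $\Psi$ is nonincreasing for $l\ge d$ and vanishes for $l\ge h$. Also

$$\Psi(l)=\sum_{i<l}Q^{i-l}(g^*-g_i)\qquad(l\le h),\tag{7}$$

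which is positive for $1\le l<h$.

The next lemma is the main step. We use a potential function which records the order of the pending letters as well as their numbers.

**Lemma 6.** *Assume (C0). Let $\nu>0$ and $0=u_0<u_1<\dots<u_d$. Put $\Phi(0)=0$, $\ \Phi(l)=\Psi(l)/u_{\min(l,d)}$ for $l\ge1$, and*

$$\gamma^+=\gamma(l-p,p,k)+\nu p-g^*.$$

*Suppose that the following hold whenever $0\le p\le l$ and $0\le k\le M=\min(l,d)$.*

(C1) *If $k=l$ and $k+p<d$, then $\gamma^+\le g_l-g^*$.*

(C2) *If $k\ge1$ and $k+p=d$, then $\gamma^++Qu_k\Phi(l+1)\le u_k\Phi(l)$.*

(C3) *If $1\le k<M$, then $u_k(\Phi(l-1)-\Phi(l))<\nu\sum_{i=1}^kQ^{-i}$.*

(C4) *If $k<M$ and $k+p=d$, then $\gamma^++(Qu_{k+1}-u_k)\Phi(l)<\nu\sum_{i=0}^kQ^{-i}$.*

(C5) *If $k\ge1$ and $l\le d$, then $\xi_k<u_k\Phi(l)$.*

*Then every excursion satisfies*

$$\sum_{t<2j:\ a_t=A}Q^{x_A(t)}(\gamma_t-g^*)+Q^j\xi_{p_A(2j)}\le0.\tag{8}$$

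*Equality holds if and only if the excursion is $A^jB^j$, with $j$ finite and $\bar g_j=g^*$.*

*Proof.* Let $I_t$ be the sum of $Q^{x_A(s')}$ over all pairs $s<s'$ of selections pending at time $t$ with $a_s=B$ and $a_{s'}=A$. Define

$$H_t=Q^{x_A(t)}u_k\Phi(l)+\nu I_t.$$

Then $H_t\ge0$ and $H_0=0$. We claim that for $t<2j$,

$$\mathbf 1\{a_t=A\}\,Q^{x_A(t)}(\gamma_t-g^*)+H_{t+1}-H_t\le0.\tag{9}$$

Measure changes in units of $Q^{x_A(t)}$. Selecting $A$ adds $p$ to $I$. If $a_{t-d}=B$, that letter ceases to be pending. This removes $\sum_{i=1}^kQ^{-i}$ from $I$, and a further $1$ if $a_t=A$.

Suppose that $t<d$. Selecting $B$ leaves $H$ unchanged. Selecting $A$ moves $(l,k)=(l,l)$ to $(l+1,l+1)$, and (9) follows from (C1) and (6).

For $t\ge d$ there are four cases.

| $a_{t-d}$ | $a_t$ | New value of $(l,k)$ | Reason for (9) |
|---|---|---|---|
| $A$ | $A$ | $(l+1,k)$ | (C2) |
| $A$ | $B$ | $(l,k-1)$ | $u_{k-1}<u_k$ |
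| $B$ | $B$ | $(l-1,k)$ | (C3) if $k\ge1$; no change if $k=0$ |
| $B$ | $A$ | $(l,k+1)$ | (C4) |

In the last two rows $k<M$, because a $B$ is pending and the new state must again satisfy $k\le l$. This proves (9).

Now sum (9) over $t$. If $j=\infty$, this gives (8) since $H_t\ge0$. If $j<\infty$, then $l=p\le d$ at time $2j$, so $H_{2j}\ge Q^j\xi_{p_A(2j)}$ by (C5). Again (8) follows.

Suppose that equality holds. If $j<\infty$, then (C5) forces $p_A(2j)=0$. So, whether or not $j$ is finite, any occurrence $a_sa_{s+1}=BA$ in the excursion has $s+d<2j$. It would make (9) strict at $t=s+d$, by (C3) or (C4). The excursion is therefore either $A^\infty$, or $A^jB^j$ with $j\ge d$.

In both cases the left side of (8) is $\sum_{l<j}Q^l(g_l-g^*)$. For $j=\infty$ this is negative, since its partial sums are nonpositive and its terms are eventually negative. For finite $j$ it vanishes exactly when $\bar g_j=g^*$, and any such $j$ exceeds $d$. ∎

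Since $u_k\Phi(l+1)\le(u_k/u_M)\Psi(l+1)$, equation (6) shows that (C2) is implied by

$$\gamma^+\le\frac{u_k}{u_M}(g_l-g^*).\tag{10}$$

**Lemma 7.** *If $\lambda=1$, then (C0)–(C5) hold with $\nu=1$ and $u_k=\sum_{i<k}\beta^{-i}$.*

*Proof.* Define $u_k$ by this formula for all $k\ge0$, so that $u_{k+1}=1+u_k/\beta$. We have $\eta=1$ and $\rho=1/\theta$. If $k+p=d$ or $k=l$, substitution gives

$$\gamma(l-p,p,k)=u_{l-p}-w(l,k),\qquad w(l,k)=\beta^{-l-k}(\theta^{-l}-\theta^{-k})/\alpha.$$

Hence $g_l=u_l$ for $l\le d$, which gives (C0). Also $u_{l-p}+p\le u_l$, which gives (C1). Since $\xi_k=0$, (C5) follows from the positivity of (7).

Write $\theta=\beta^b$ with $b>0$, and $y=\beta^{-k}$. Then $w(l,k)$ is a positive multiple of $\theta^{-l}y-y^{1+b}$. It is therefore concave as a function of $y$, and so of $u_k$. Moreover $w(l,0)\ge l\beta^{-l}\ge u_l$. Interpolating between $k=0$ and $k=M$, we obtain for $k+p=d$

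$$\gamma^++g^*\le u_l-w(l,k)\le\frac{u_k}{u_M}g_l\le u_k.\tag{11}$$

As $g^*>0$, this gives (10), and hence (C2).

We next show that

$$Q\Phi(l)\le g^*.\tag{12}$$

Since $g_l\le u_l$ and $u_l$ is increasing,

$$g^*\le(1-Q)\sum_{l\ge0}Q^lu_l=(Q^{-1}-\beta^{-1})^{-1}.$$

The inequality $Q\Psi(l)\le g^*u_l$ holds at $l=0$. If it holds at some $l<d$, then (7) gives

$$Q\Psi(l+1)=\Psi(l)+g^*-u_l\le g^*+u_l(g^*/Q-1)\le g^*(1+u_l/\beta)=g^*u_{l+1}.$$

This proves (12) for $l\le d$. For $l>d$ it follows because $\Psi$ is nonincreasing there.

Since $Q\le\beta$, we have $Qu_{k+1}-u_k\le Q$. By (11) and (12), the left side of (C4) is at most $u_k$, which is less than the right side.

Finally, let $l\ge2$ and $N=\min(l-1,d)$. If $\Psi(l-1)>0$, then (6) and (12) give

$$u_N\Phi(l-1)\le u_N-g^*+(Q+u_N)\Phi(l)\le u_N(1+\Phi(l)).$$

So $\Phi(l-1)-\Phi(l)\le1$ in all cases. As $u_k<\sum_{i=1}^kQ^{-i}$, (C3) follows. ∎

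**Lemma 8.** *There is an absolute constant $\varepsilon_0>0$ such that, if $\delta d\le\varepsilon_0$, then (C0)–(C5) hold with $\nu=3/4$ and $u_k=k$.*

*Proof.* All estimates are uniform in the parameters as $\delta d\to0$. Note that $\alpha$, $1-\beta$ and $1-\eta$ are at most $\delta$.

*Increments of the gain.* Consider $0\le p,k\le d$ and any range of $z\ge0$ on which $\delta z=o(1)$. We have

$$(1-\beta)D_k=1-\beta+\alpha+O(\alpha(1-\beta)d),$$

so (5) is $O(\delta(z+d))$. Also $\rho-1=\lambda\alpha/\theta$ and $D_{k+1}-D_k=\rho^k(\rho-1)(1+O(\alpha d))$. Thus the unit increments of $\gamma$ in $z$, $p$ and $k$ are respectively

$$o(1),\qquad -1+o(1),\qquad 1+o(1).\tag{13}$$

In particular (C0) holds, and $g_l=(1+o(1))\min(l,d)$ for $l\le Kd$, for every fixed integer $K$. Since $\bar g_{Kd}\le g^*\le g_d$, it follows that $g^*=(1+o(1))d$. By Lemma 5 and the minimality of $h$,

$$0\le g_{h-1}\le g_d-\delta(h-d-1)(h-d-2)/2.$$

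So $\delta h=O(\sqrt{\delta d})=o(1)$, and (13) is valid for all $z\le h+d$.

*Conditions (C3) and (C5).* In (7), for $l\le d$, we have $Q^{i-l}=1+O(\delta l)$ and $g^*-g_i=O(d)$. Hence

$$\Phi(l)=g^*-\frac{l-1}2+o(l)\qquad(1\le l\le d).\tag{14}$$

This is at least $d/2+o(d)$, whereas $\xi_k=o(kd)$. So (C5) holds.

For $2\le l\le d$, equation (7) gives $l\Phi(l)\ge Q\Psi(l)=(l-1)\Phi(l-1)+g^*-g_{l-1}$. Therefore

$$l(\Phi(l-1)-\Phi(l))\le\Phi(l-1)-g^*+g_{l-1}=l/2+o(l).$$

For $l>d$, equation (6) gives $\Phi(l-1)-\Phi(l)\le(g_d-g^*)/d=o(1)$. Since $\nu=3/4$, (C3) follows.

*Conditions (C1), (C2) and (C4).* First suppose that $z=l-p\ge h$, so that (C1) does not arise. For every $z$, the gain increases with $k$, and its increments in $p$ are at most $-1$. Thus $\gamma^+\le g_z-g^*\le0$. Since $\Phi(l)=\Phi(l+1)=0$, both (C2) and (C4) hold.

If $z<h$, we compare $(l-p,p,k)$ with $(l,0,M)$ by means of (13), obtaining

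$$\gamma^+\le g_l-g^*-\left(\tfrac14-o(1)\right)p-(1-o(1))(M-k).\tag{15}$$

This gives (C1). As $g_l-g^*\le M/2$ for small $\delta d$, it also gives (10), and hence (C2).

For (C4) we have $Q(k+1)-k\le1$ and $k<M$. By (14), $\Phi(l)\le\Phi(M)\le g^*-k/2+o(d)$. Combining this with (15) and $p=d-k$, the left side of (C4) is at most

$$k-\frac{d-k}4-\frac k2+o(d)=\frac{3k}4-\frac d4+o(d).$$

This is less than the right side. ∎

#### 4.2.3. The optimal policy

**Theorem 3.** *In Model II let $m=2$ and $d\ge1$. Suppose that either $\lambda=1$ or $d(\alpha+1-\beta)\le\varepsilon_0\lambda$. Then $h\ge d+1$, and it is optimal to follow the schedule*

$$A^h\,B^{2h}\,A^{2h}\,B^{2h}\cdots$$

*until a success is reported, and then to keep to the successful LS. The maximal TEDR is*

$$\frac{\alpha c}{1-\beta\eta}\left(1+\frac{(1-c)(1-\beta)(D_0-1+\lambda\alpha\beta^dg^*)}{1-Q}\right).$$

*Up to interchange of $A$ and $B$, the optimal schedule is unique unless $g_h=\bar g_h$. In that case the optimal schedules are $A^{h_1}B^{h_1+h_2}A^{h_2+h_3}\cdots$, with each $h_i\in\{h,h+1\}$.*

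*Proof.* Put $X^*=g^*/(1-Q)$. By Lemmas 4 and 6–8, every schedule satisfies

$$X(a)-X^*\le Q^j(X(a')-X^*).$$

Scores are bounded and $Q^j\le Q<1$, so $X(a)\le X^*$.

By the equality cases of Lemmas 4 and 6, $X(a)=X^*$ if and only if each successive excursion, up to interchange of the letters, is $A^jB^j$ with $\bar g_j=g^*$ and is followed by $B^d$. By Lemma 5 these are exactly the schedules listed. The TEDR follows from Theorem 1, since

$$\sum_t\beta^tL_t=\frac{(1-c)^2}{1-\beta}+c(1-c)J(a).\qquad∎$$

For example, take $\lambda=1$, $\alpha=0.1$, $\beta=0.95$ and $d=1$. Then $(g_0,g_1,g_2,g_3)\approx(0,\,1,\,0.613,\,-0.039)$ and $\bar g_2\approx0.448$, so $h=3$. A delay of one selection changes the optimal schedule from strict alternation to runs of six, whatever the value of $c$.

## 5. Conclusions

The optimal policy with delayed trial results need not resemble the policy which is optimal both with immediate results and with none. In the cases solved here, DCs should be selected in runs even though changing LS is free. For two LS, under either condition of Theorem 3, every run after the first is more than twice as long as the delay. In the limit considered in Theorem 2, the run length follows a cube-root law which involves neither $c$ nor $\lambda$. Using such runs removes the first-order cost of the delay.

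We have not determined the exact policy for three or more LS, or for two LS when $\lambda<1$ and $\delta d>\varepsilon_0$, and we have not computed a numerical value for $\varepsilon_0$. The effect of combining delay with the set-up times of Model 3 of [3] also remains open.
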